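# Polynomial-time Reward-oriented Causal Representation Learning under Monotone Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-oriented causal representation learning (CRL) seeks the best of $2^n$ combinations of interventions on $n$ latent variables that are seen through an unknown transformation. The existing algorithm estimates the latent variables and their graph, has regret of order $T^{2/3}$, and uses a selection step that is intractable in general. This paper gives a polynomial-time algorithm with $\sqrt T$ regret for linear latent models and linear rewards under *monotone* interventions. An intervention is monotone if the direction in which it moves its target's mean does not depend on the other interventions. Edge weights may have either sign, and no identifiability assumption is needed. The algorithm runs local search on the reward plus an observable log-determinant, which acts as the logarithmic barrier of a hidden polytope. For a linear transformation with conditioning parameter $\kappa$, the regret is $\tilde O(\kappa n^5\sqrt T+\kappa n^{5/2}\zeta T)$, where $\zeta$ measures the violation of monotonicity. A term linear in $\zeta T$ is unavoidable in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$. If interventions can be dosed and the mean observation is a function of the latent mean, the guarantee extends, with larger polynomial factors, to smooth nonparametric transformations.

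## 1 Introduction

Suppose that a learner can switch each mechanism of a latent causal system between two versions. After each choice, it receives a reward and a high-dimensional measurement of the system. Yan, Acartürk, and Tajer [1] call this problem *reward-oriented CRL*, and they ask how coarse a representation suffices for optimizing the reward. This paper takes up that question for learners that must also run in polynomial time.

**CRL literature.** Interventions identify linearly transformed latent variables up to known ambiguities [2, 3], and finite-sample guarantees are available [4, 5]. These results need non-degeneracy conditions. Moreover, even perfect recovery leaves the task of searching through $2^n$ interventions.

**Reward-oriented CRL.** The algorithm of [1] estimates the representation and then maximizes an upper confidence bound. Its regret is $\tilde O(d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T)$, where $d$ is the observed dimension and $u$ depends on the graph. Appendix B of [1] identifies intervention selection as the computational bottleneck and treats systems with non-negative weights and noise. Regulatory networks, one of the motivating applications, contain both activators and repressors.

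We place a sign condition on the interventions instead. A knockdown lowers the mean of its target whatever else is perturbed, even if its effect on the reward changes sign. Under this condition, one scalar summary of the representation suffices: the volume spanned by the responses of the observation to the $n$ interventions.

Table 1: Summary of results. All rows assume a linear latent model and a linear reward.

| Setting | Computation | Regret |
|---|---|---|
| Linear transformation | $O(n^2dT)$ | $\tilde O(\kappa n^5\sqrt T+\kappa n^{5/2}\zeta T)$ |
| Smooth transformation of the latent mean with curvature $\Lambda$, dosed interventions | $O(n^2dT)$ | $\tilde O(\mathrm{poly}(n,\kappa,\Lambda)(\sqrt T+\zeta T))$ |
| Known model, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | polynomial | a term $\Omega(n\zeta T)$ is necessary |
| Linear transformation, observation noise, $\zeta=0$, large $T$ | unlimited | $\Omega(\min\{\kappa/\sqrt n,2^{n/2}\}\sqrt T)$ for $\kappa\ge\sqrt{2n}$ |

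**Connection to causal bandits.** With observed variables, $\sqrt T$ regret is known for linear models under soft interventions [6, 7]. These algorithms work with the full set of $2^n$ interventions. Lower-complexity confidence bounds are developed in [7, 8]. To our knowledge, a polynomial-time guarantee for monotone interventions with signed weights is new even when the variables are observed.

**Connection to empowerment.** Our log-determinant is a linear-Gaussian form of *empowerment*, the information that actions carry about observations [9, 10]. Information-based bonuses have been observed to help policy search [11], and empowerment has been related to the polytope of reachable state distributions [12]. We also borrow hidden convexity [13], performance-difference identities [14], and logarithmic regularization [15] from reinforcement learning, and barrier-driven exploration from bandit optimization over known sets [16]. The new step is that the barrier of an *unknown* polytope can be measured through an *unknown* transformation, including where that polytope is nearly degenerate.

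The main contributions are as follows.

- **A characterization of the landscape.** Under monotone interventions, every stationary point of the regularized reward is nearly optimal. For every non-monotone system, this fails for some linear reward.
- **Efficient $\sqrt T$ regret.** Under monotone interventions, local search attains $\sqrt T$ regret without estimating an encoder, a graph, a causal order, or the directions of the interventions.
- **The computational price of non-monotonicity.** The term $\zeta T$ is optimal among polynomial-time algorithms, up to polynomial factors in $n$ and $\kappa$ and logarithmic factors, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a coordinate vector, $[\mathbf A]_i$ for a row, and $\mathbf A^\dagger$ for the pseudoinverse. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $\mathbf p\in[0,1]^n$, the notation $\mathbf a\sim\mathbf p$ means that the $a_i$ are independent Bernoulli$(p_i)$ variables, and $\rho_i\triangleq p_i(1-p_i)$. Derivatives $\partial_j$ and $\partial_{\mathbf v}$ are with respect to $\mathbf p$. A function is *multi-affine* if it is affine in each coordinate. The notation $\tilde O$ hides only absolute constants and logarithms.

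## 2 Reward-oriented CRL Framework

**Data-generating process.** The observational and interventional weight matrices $\mathbf B,\mathbf B^*$ are supported on one directed acyclic graph. The corresponding noise means are $\nu,\nu^*$. For $\mathbf p\in[0,1]^n$, define
$$\mathbf B_{\mathbf p}\triangleq\mathbf B+\mathrm{diag}(\mathbf p)(\mathbf B^*-\mathbf B),\qquad \nu_{\mathbf p}\triangleq\nu+\mathrm{diag}(\mathbf p)(\nu^*-\nu),$$
$$\mathbf M_{\mathbf p}\triangleq(\mathbf I-\mathbf B_{\mathbf p})^{-1},\qquad \mathbf m(\mathbf p)\triangleq\mathbf M_{\mathbf p}\nu_{\mathbf p},\qquad \mu(\mathbf p)\triangleq\theta^\top\mathbf m(\mathbf p).$$
Under an intervention $\mathbf a\in\{0,1\}^n$, the latent vector satisfies $Z=\mathbf B_{\mathbf a}Z+\varepsilon$ with $\mathbb E_{\mathbf a}[\varepsilon]=\nu_{\mathbf a}$. The learner receives a fresh observation $X\in\mathbb R^d$ and reward $U$ with
$$\mathbb E_{\mathbf a}[X]=\mathbf G\mathbf m(\mathbf a),\qquad \mathbb E_{\mathbf a}[U]=\mu(\mathbf a),$$
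where $\mathbf G$ has full column rank. The graph and all parameters are unknown. This includes the hard and soft intervention models of [1]. It also allows measurement noise and dependent or degenerate latent noise.

**Regret.** Let $\mathbf a^*$ maximize $\mu$ over $\{0,1\}^n$, and let $\Delta(\mathbf p)\triangleq\mu(\mathbf a^*)-\mu(\mathbf p)$. The regret is $\mathcal R_T\triangleq\sum_{t=1}^T\Delta(\mathbf a_t)$.

**Monotone interventions.** The effect of intervention $i$ on the mean of its own target is
$$g_i(\mathbf p)\triangleq[\mathbf B^*-\mathbf B]_i\,\mathbf m(\mathbf p)+\nu_i^*-\nu_i .$$

**Definition 1** (Monotonicity). The *violation* $\zeta\ge0$ is the smallest number for which there are signs $s_i\in\{\pm1\}$ with $s_ig_i(\mathbf a)\ge-\zeta$ for all $i$ and $\mathbf a$. The interventions are *monotone* if $\zeta=0$.

The learner knows neither the signs nor $\zeta$. Shift interventions are monotone. If the latent means are non-negative under all interventions, then any intervention that multiplies its target's mechanism by a constant is monotone, whatever the signs of the weights. This covers knockouts, knockdowns, and overexpression. The condition resembles the monotonicity assumption for instruments in [17].

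**Assumptions.** The first assumption fixes units and defines the conditioning parameter.

**Assumption 1** (Scale). For all $\mathbf a$ and $i$, we have $\mathbb E_{\mathbf a}\|X\|^2\le1$, $\mathbb E_{\mathbf a}U^2\le1$, and, for a known $\kappa\ge1$,
$$\|\mathbf G\mathbf M_{\mathbf a}\mathbf e_i\|\le1,\qquad |\theta^\top\mathbf M_{\mathbf a}\mathbf e_i|\le1,\qquad \|[\mathbf I-\mathbf B_{\mathbf a}]_i\mathbf G^\dagger\|\le\kappa .\tag{1}$$

Every model with finite second moments satisfies this for some $\kappa$ after rescaling. For example, suppose that $X$ and $U$ are normalized and that $\mathbf G,\mathbf G^\dagger,\theta,\mathbf M_{\mathbf a},\mathbf M_{\mathbf a}^{-1}$ have norms at most $\lambda$. Multiplying $Z$ by $\lambda^2$ then gives $\kappa=\lambda^4$. Like $u$ in [1], $\kappa$ is large when effects are amplified along causal paths.

The second assumption describes the nonlinear setting and is used only in Theorem 5.

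**Assumption 2** (Dosed interventions and smooth transformation). The learner may apply any dose $\mathbf p\in[0,1]^n$, at regret $\Delta(\mathbf p)$. The feedback satisfies $\mathbb E[X]=f(\mathbf m(\mathbf p))$, $\mathbb E[U]=\mu(\mathbf p)$, $\mathbb E\|X\|^2\le1$, and $\mathbb EU^2\le1$, where $f$ is an unknown $C^1$ map. Each Jacobian $\mathbf G_{\mathbf p}\triangleq Df(\mathbf m(\mathbf p))$ has full column rank and satisfies (1) in place of $\mathbf G$. Finally, $|g_i|\le1$ and, for a known $\Lambda\ge1$ and all $\mathbf p,\mathbf q$,
$$\|(\mathbf G_{\mathbf q}-\mathbf G_{\mathbf p})\mathbf G_{\mathbf p}^\dagger\|\le\Lambda\,\|\mathbf G_{\mathbf p}(\mathbf m(\mathbf q)-\mathbf m(\mathbf p))\| .\tag{2}$$

By compactness, every $C^2$ map with an injective derivative meets these bounds for some $\kappa,\Lambda$ after rescaling. The substantive restriction is that the mean observation depends only on the latent mean. This holds for deterministic mechanisms viewed by a noisy nonlinear sensor, and for a nonlinear readout of a population average.

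## 3 Empowerment-guided Local Search

We now describe **E**mpowerment-**G**uided **L**ocal **S**earch (EGLS).

### 3.1 Algorithmic Overview & Key Properties

EGLS maintains $\mathbf p\in(0,1)^n$ and plays $\mathbf a\sim\mathbf p$. The following lemma describes the effect of this randomization.

**Lemma 1.** *The functions $\mathbf M_{\mathbf p}$, $\mathbf m$, $\mu$, and $g_i$ are multi-affine, so each equals its average over $\mathbf a\sim\mathbf p$. The function $g_i$ depends only on the coordinates of strict ancestors of $i$, and $\mathbf M_{\mathbf p}\mathbf e_i$ does not depend on $p_i$. Moreover,*
$$\mathbf m(\mathbf q)-\mathbf m(\mathbf p)=\sum_i(q_i-p_i)\,g_i(\mathbf q)\,\mathbf M_{\mathbf p}\mathbf e_i,\qquad \partial_i\mathbf m(\mathbf p)=g_i(\mathbf p)\,\mathbf M_{\mathbf p}\mathbf e_i.\tag{3}$$
*Every multi-affine $\varphi$ satisfies $\rho_j\partial_j\varphi(\mathbf p)=\mathbb E_{\mathbf a\sim\mathbf p}[\varphi(\mathbf a)(a_j-p_j)]$. Consequently,*
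$$\rho_j|\partial_j\varphi|\le\varphi\qquad\text{whenever }\varphi\ge0\text{ on the cube}.\tag{4}$$

**Response matrix.** Let $\chi_{\mathbf p}(\mathbf a)$ have entries $(a_i-p_i)/\sqrt{\rho_i}$. Apart from the reward, the only statistic that EGLS uses is
$$\mathbf C(\mathbf p)\triangleq\mathbb E_{\mathbf a\sim\mathbf p}\big[X\chi_{\mathbf p}(\mathbf a)^\top\big]=\mathbf G\mathbf M_{\mathbf p}\,\mathrm{diag}(\mathbf c),\qquad c_i\triangleq\sqrt{\rho_i}\,g_i(\mathbf p).\tag{5}$$

**The hidden barrier.** Suppose for the moment that all $g_i$ are positive. Acyclicity gives $\det\mathbf M_{\mathbf p}=1$, so
$$\log\det(\mathbf C^\top\mathbf C)=\sum_i\log(p_ig_i)+\sum_i\log((1-p_i)g_i)+\log\det(\mathbf G^\top\mathbf G).$$
The quantities in the two sums are affine in the latent mean:
$$p_ig_i=m_i-[\mathbf B]_i\mathbf m-\nu_i,\qquad (1-p_i)g_i=[\mathbf B^*]_i\mathbf m+\nu_i^*-m_i.\tag{6}$$
They are the $2n$ slacks of a deformed cube, as studied in [18]. The log-determinant is therefore the logarithmic barrier of that cube, and the unknown transformation contributes only a constant.

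This identity alone does not give an algorithm, since $g_i$ can be zero or exponentially small. We use a regularized determinant that can be estimated from samples. For $\eta\in(0,1]$, set $\epsilon\triangleq\eta/(520n\kappa)$ and
$$\Phi\triangleq\log\det(\epsilon^2\mathbf I+\mathbf C^\top\mathbf C),\qquad \Psi_\eta\triangleq2\Phi+\sum_i\log\rho_i,\qquad F_\eta\triangleq\frac{\mu}{\eta}+\Psi_\eta .\tag{7}$$

Fix $0<h\le1/(16n)$. The *neighbors* of $\mathbf p$ are the $2n$ points $\mathbf p\pm h\rho_j\mathbf e_j$. We call $\mathbf p$ *stable* if $F_\eta(\mathbf q)\le F_\eta(\mathbf p)+h/4$ for every neighbor $\mathbf q$.

**Theorem 1** (Landscape). *Let Assumption 1 hold.*

*(i) If $\zeta\le\epsilon/(4\sqrt n)$, then every stationary point and every stable point of $F_\eta$ satisfies $\Delta(\mathbf p)\le5n\eta$.*

*(ii) If $\zeta>0$, then there are a reward vector $\theta$ satisfying (1) and a constant $c>0$ such that, for all sufficiently small $\eta$, $F_\eta$ has a local maximum with $\Delta(\mathbf p)\ge c$.*

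Thus, the stationary points approach optimality for every linear reward if and only if the interventions are monotone.

### 3.2 Inference & Decision Rules

Fix a confidence level $\delta\in(0,1)$. Set $h=1/(16n)$ and $r=\lceil8\log(6nT/\delta)\rceil$. EGLS starts from $\mathbf p=(1/2,\dots,1/2)$ and $\eta=1$, and repeats the following *batch* until round $T$.

**1 – Sampling.** Play $\mathbf a\sim\mathbf p$ for $r$ groups of $N=\lceil(480n/(h\epsilon))^2\rceil$ rounds.

**2 – Evaluation.** Let $\mathbf q$ be $\mathbf p$ or one of its neighbors. Let $L_{\mathbf q}(\mathbf a)$ be the ratio of the probabilities of $\mathbf a$ under $\mathbf q$ and under $\mathbf p$. In each group, compute
$$\hat\mu=\frac1N\sum_t L_{\mathbf q}(\mathbf a_t)U_t,\qquad \hat{\mathbf C}=\frac1N\sum_tL_{\mathbf q}(\mathbf a_t)X_t\chi_{\mathbf q}(\mathbf a_t)^\top,$$
and substitute these into (7) at $\mathbf q$. Let $\hat F(\mathbf q)$ be the median of the $r$ results.

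**3 – Decision.** If some neighbor satisfies $\hat F(\mathbf q)\ge\hat F(\mathbf p)+h/6$, move to it. Otherwise, halve $\eta$.

Only $\mathbf p$ and $\eta$ are carried from one batch to the next.

## 4 Regret Analysis for EGLS

Let $\ell\triangleq\log(2n\kappa T/\delta)$. Operation counts treat arithmetic, logarithms, square roots, and Bernoulli draws as unit cost.

**Theorem 2** (Regret upper bound). *Under Assumption 1, EGLS uses $O(n^2dT)$ operations and, with probability at least $1-\delta$,*
$$\mathcal R_T=O\big(\kappa n^5\ell^2\sqrt T+\kappa n^{5/2}\ell\,\zeta T\big).$$

The next two results address the two terms of this bound.

**Theorem 3** (Computational lower bound). *There is an absolute constant $c>0$ with the following property. Fix $C,\alpha>0$ and an integer $b\ge1$. Suppose that a randomized algorithm runs in time polynomial in $n$ and $T$ and satisfies*
$$\mathbb E[\mathcal R_T]\le n^CT^{1-\alpha}+c\,n\zeta T$$
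*for all $T$, on all instances of Assumption 1 with hard interventions, $\mathbf G=\mathbf I/3$, $\kappa=6$, and $\zeta=n^{-b}$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$. This holds even if the algorithm is given the model.*

**Theorem 4** (Statistical lower bound). *Let $\kappa\ge\sqrt{2n}$, $b=\min\{\kappa/\sqrt n,2^{n/2}\}$, and $T\ge b^2$. For every algorithm, there is an instance of Assumption 1 with observation noise and $\zeta=0$ on which $\mathbb E[\mathcal R_T]\ge b\sqrt T/20$.*

A nonlinear transformation perturbs the barrier by a slowly varying function. The landscape analysis tolerates this perturbation.

**Theorem 5** (Nonparametric transformations). *Under Assumption 2, EGLS with the step size and sampling rule of Appendix D uses $O(n^2dT)$ operations and, with probability at least $1-\delta$,*
$$\mathcal R_T=O\big(\kappa^2\Lambda^5n^{21/2}\ell^2\sqrt T+\kappa\Lambda n^{7/2}\ell\,\zeta T\big).$$

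No function class for $f$ is given to the learner, and $f$ is never estimated.

**Remark 1** (The $T^{2/3}$ rate). The lower bound in [1, Theorem 4] concerns algorithms that act on an estimated representation whose error is chosen adversarially. Its instances use shift interventions, so $\zeta=0$. Theorem 2 shows that learners with access to the raw observations are not subject to that rate on these instances.

**Remark 2** (Causal bandits). Taking $\mathbf G$ proportional to the identity gives a polynomial-time $\sqrt T$ algorithm for linear causal bandits with monotone soft interventions, signed weights, an unknown graph, and dependent noise.

## 5 Conclusion

For monotone interventions on a linear latent system, the volume of the observed responses is enough to optimize a linear reward in polynomial time with $\sqrt T$ regret. Monotonicity is exactly the condition under which this bonus removes poor local optima for every linear reward. Violating it forces a linear regret term on efficient algorithms in the worst case, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

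The powers of $n$ are large and are not claimed to be optimal. The monotone class does not contain all of the non-negative systems treated in [1]. Theorem 5 does not cover binary interventions or general latent noise under a nonlinear transformation.

# Supplementary Materials

Changing the signs of latent coordinates preserves (1) and all observable quantities. In Appendices B–D, we therefore assume that $g_i\ge-\zeta$ on the cube. By Lemma 1 and convexity, (1) also holds with $\mathbf p$ in place of $\mathbf a$.

## A Proof of Lemma 1

The entries of $\mathbf M_{\mathbf p}=\sum_k\mathbf B_{\mathbf p}^k$ and of $\mathbf M_{\mathbf p}\nu_{\mathbf p}$ are sums over directed paths. Each node on a path contributes at most one factor, which is affine in that node's coordinate. For $\mathbf M_{\mathbf p}$, the starting node contributes no factor. This proves multi-affinity and the dependence claims, since $g_i$ is affine in the means of the parents of $i$.

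Next,
$$(\mathbf I-\mathbf B_{\mathbf p})(\mathbf m(\mathbf q)-\mathbf m(\mathbf p))=(\mathbf B_{\mathbf q}-\mathbf B_{\mathbf p})\mathbf m(\mathbf q)+\nu_{\mathbf q}-\nu_{\mathbf p}.$$
Entry $i$ of the right side is $(q_i-p_i)g_i(\mathbf q)$, which gives (3). The covariance identity follows by conditioning on all coordinates except $j$. It implies (4) because $|a_j-p_j|\le1$. ∎

## B Analysis of the Landscape (Theorem 1)

### B.1 Determinant Identity

Let $\mathbf D=\mathbf G\mathbf M_{\mathbf p}$ and $\mathbf H=(\mathbf I-\mathbf B_{\mathbf p})\mathbf G^\dagger$. Then $\mathbf H\mathbf D=\mathbf I$, $\mathbf H\mathbf H^\top=(\mathbf D^\top\mathbf D)^{-1}$, and $\det(\mathbf D^\top\mathbf D)=\det(\mathbf G^\top\mathbf G)$. Sylvester's determinant identity gives
$$\Phi=\log\det\mathbf A+\log\det(\mathbf G^\top\mathbf G),\qquad \mathbf A\triangleq\epsilon^2\mathbf H\mathbf H^\top+\mathrm{diag}(\mathbf c)^2 .$$
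The matrix $\mathbf H$ is affine in $\mathbf p$, and $\partial_j\mathbf H=\mathbf e_j\mathbf k_j^\top$ with $\|\mathbf k_j\|\le2\kappa$.

Write $\mathbf P=\mathbf A^{-1}$ and $\omega_i=P_{ii}c_i^2$. Then
$$P_{ii}\le\epsilon^{-2},\qquad \epsilon^2\|\mathbf H^\top\mathbf P\mathbf e_i\|^2\le P_{ii},\qquad \frac{c_i^2}{c_i^2+\kappa^2\epsilon^2}\le\omega_i\le1.\tag{8}$$
The first bound follows from $\mathbf P\preceq\epsilon^{-2}\mathbf D^\top\mathbf D$. The second bound and $\omega_i\le1$ follow from entry $(i,i)$ of $\mathbf P\mathbf A\mathbf P=\mathbf P$. The remaining bound follows from $P_{ii}\ge1/A_{ii}$.

In the next two lemmas, $F=F_\eta$, $\tau\triangleq64\kappa\epsilon$, and $\zeta\le\epsilon/(4\sqrt n)$. They use only (1) and the last expression for $\mathbf C$ in (5).

### B.2 Approximate Stationarity Implies Near-optimality

**Lemma 2.** *Let $\beta\ge0$ and $\bar g=\max_{i,\mathbf a}|g_i(\mathbf a)|$. Suppose that at $\mathbf p$,*
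$$\rho_j|\partial_jF|\le\tfrac12+\beta\rho_jg_j\qquad\text{for every $j$ with }g_j\ge\tau .$$
*Then $\Delta(\mathbf p)\le\eta n(5+\beta\bar g)$.*

*Proof.* **Step 1: a comparator.** Let $\pi_j$ be the probability that $a_j=a_j^*$ under $\mathbf a\sim\mathbf p$. Construct a point $\tilde{\mathbf p}$ and a set $S$ by visiting the nodes in causal order. If
$$(1-\pi_j)g_j(\mathbf p)\ge\tau\quad\text{and}\quad g_j(\tilde{\mathbf p})\ge0,$$
put $j$ in $S$ and set $\tilde p_j=a_j^*$. Otherwise, set $\tilde p_j=p_j$. This is well defined because $g_j$ depends only on earlier coordinates. Write $g_j=g_j(\mathbf p)$ and $\tilde g_j=g_j(\tilde{\mathbf p})$.

Define $v_j=(\tilde p_j-p_j)\tilde g_j/g_j$ for $j\in S$, and $v_j=0$ otherwise. For $j\in S$, let
$$x_j\triangleq\frac{|v_j|}{\rho_j}=\frac{\tilde g_j}{\pi_jg_j},\qquad R\triangleq\sum_{j\in S}x_j .$$
By (3), $\partial_{\mathbf v}\mathbf m=\mathbf m(\tilde{\mathbf p})-\mathbf m(\mathbf p)$. Since $\mu$ and $g_i$ are affine in $\mathbf m$,
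$$\partial_{\mathbf v}\mu=\mu(\tilde{\mathbf p})-\mu(\mathbf p),\qquad \partial_{\mathbf v}g_i=\tilde g_i-g_i .$$
Applying (4) to $g_i+\zeta$ gives, for all $i$,
$$\tilde g_i\le g_i+(g_i+\zeta)R .\tag{9}$$

**Step 2: the derivative of the bonus.** For $j\in S$, we have $\partial_{\mathbf v}\log\rho_j=(1-2\pi_j)x_j$. Hence
$$\partial_{\mathbf v}c_j^2=c_j^2(x_j-2)\quad(j\in S),\qquad \partial_{\mathbf v}c_i^2=2\rho_ig_i\tilde g_i-2c_i^2\quad(i\notin S).$$
Since $\partial_{\mathbf v}\Phi=\mathrm{tr}(\mathbf P\,\partial_{\mathbf v}\mathbf A)$,
$$\partial_{\mathbf v}\Phi=\sum_{j\in S}\omega_jx_j-2\sum_i\omega_i+\sum_{i\notin S}2P_{ii}\rho_ig_i\tilde g_i+\sum_{j\in S}2\epsilon^2v_j\mathbf e_j^\top\mathbf P\mathbf H\mathbf k_j .$$

We bound the last two sums using (8).

- If $i\notin S$ and $g_i\ge0$, its term is at least $-2\zeta\sqrt{\rho_iP_{ii}\omega_i}\ge-\zeta/\epsilon\ge-1/4$.
- If $i\notin S$ and $g_i<0$, then (9) gives $\tilde g_i\le\zeta R$. Its term is at least $-\zeta^2R/(2\epsilon^2)\ge-R/(32n)$.
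- If $j\in S$, then $g_j\ge\tau$. Its term in the last sum has absolute value at most $4\kappa\epsilon\rho_jx_j\sqrt{P_{jj}}\le2\kappa\epsilon x_j/g_j\le x_j/32$.

It follows that
$$\partial_{\mathbf v}\Psi_\eta\ge\sum_{j\in S}(2\omega_j+1-2\pi_j)x_j-\tfrac92n-\tfrac18R .$$
Each coefficient in this sum is at least $3/4$. This is immediate if $\pi_j\le1/8$. Otherwise,
$$c_j^2=\frac{\pi_j}{1-\pi_j}\big((1-\pi_j)g_j\big)^2\ge\frac{\tau^2}{7},$$
and (8) gives $\omega_j\ge7/8$. Therefore $\partial_{\mathbf v}\Psi_\eta\ge\frac58R-\frac92n$.

The hypothesis gives $\partial_{\mathbf v}F\le R/2+\beta\sum_{j\in S}|v_j|g_j\le R/2+\beta n\bar g$. Subtracting,
$$\mu(\tilde{\mathbf p})-\mu(\mathbf p)\le\eta\big(\tfrac92n+\beta n\bar g-\tfrac18R\big).\tag{10}$$

**Step 3: the remaining nodes.** Apply (3) with base point $\mathbf a^*$ and endpoint $\tilde{\mathbf p}$. By (1),
$$\mu(\mathbf a^*)-\mu(\tilde{\mathbf p})\le\sum_{i\notin S}(1-\pi_i)|\tilde g_i| .$$
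If $\tilde g_i<0$, the summand is at most $\zeta$. Otherwise, $(1-\pi_i)g_i<\tau$, and (9) bounds the summand by $(\tau+\zeta)(1+R)$. Since $\tau+\zeta\le65\kappa\epsilon=\eta/(8n)$, the sum is at most $\eta(1+R)/8$. Adding (10) cancels $R$ and proves the lemma. ∎

### B.3 Finite Steps

**Lemma 3.** *If $g_j(\mathbf p)\ge\tau$ and $0<h\le1/(16n)$, then*
$$\max_\pm F(\mathbf p\pm h\rho_j\mathbf e_j)\ge F(\mathbf p)+h\rho_j|\partial_jF(\mathbf p)|-h/4 .$$

*Proof.* Write $\mathbf A=\mathbf W\mathbf W^\top$ with $\mathbf W=[\epsilon\mathbf H,\ \mathrm{diag}(\mathbf c)]$, and let primes denote $\partial_j$. Since $\|\mathbf P^{1/2}\mathbf W\|=1$, we have $\|\mathbf P^{1/2}\mathbf A'\mathbf P^{1/2}\|_F\le2\|\mathbf P^{1/2}\mathbf W'\|_F$. Thus
$$\Phi''=\mathrm{tr}(\mathbf P\mathbf A'')-\|\mathbf P^{1/2}\mathbf A'\mathbf P^{1/2}\|_F^2\ge2\,\mathrm{tr}(\mathbf P\mathbf W''\mathbf W^\top)-2\|\mathbf P^{1/2}\mathbf W'\|_F^2 .$$
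The only nonzero entry of $\mathbf W''$ is $c_j''=-c_j/(4\rho_j^2)$. The first term on the right, multiplied by $\rho_j^2$, therefore equals $-\omega_j/2$. Also,
$$\rho_j^2\|\mathbf P^{1/2}\mathbf W'\|_F^2=\rho_j^2\epsilon^2\|\mathbf k_j\|^2P_{jj}+\sum_iP_{ii}(\rho_jc_i')^2 .$$
By (8), the first term here is at most $\kappa^2\epsilon^2/\tau^2=1/4096$, and the summand $i=j$ is at most $1/4$. For $i\ne j$, (4) gives $\rho_j|c_i'|\le|c_i|+\zeta/2$, so the summand is at most $(9/8)^2$. Altogether, $\rho_j^2\Phi''\ge-3n$.

We also have $\mu''=0$ and $\rho_j^2(\log\rho_j)''\ge-1$. Hence $\rho_j^2F''\ge-7n$. This holds along the whole segment $\mathbf p+t\rho_j\mathbf e_j$, $|t|\le h$, because $g_j$ is constant there. On that segment, the variance of $a_j$ is at least $(1-h)\rho_j$. The second derivative of $F$ in $t$ is thus at least $-7n/(1-h)^2\ge-8n$. Taylor's theorem and $4nh^2\le h/4$ complete the proof. ∎

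### B.4 Proof of Theorem 1

**Part (i).** At a stable point, Lemma 3 gives $\rho_j|\partial_jF|\le1/2$ whenever $g_j\ge\tau$. The same holds at a stationary point. Apply Lemma 2 with $\beta=0$.

**Part (ii).** By Cauchy–Schwarz, the columns of $\mathbf C$ have norm at most one. Hadamard's inequality and $\rho_i\le1/4$ then give
$$2n\log\epsilon\le\Phi\le n\log2,\qquad \Psi_\eta\le0 .\tag{11}$$

If $\zeta>0$, some $g_i$ has maximum $g^+>0$ and minimum $-g^-<0$. Choose $t\in(0,1)$ with $(1-t)g^+<tg^-$. By (6), there is a $\theta$ for which
$$\mu(\mathbf p)=\mu_0+\alpha(p_i-t)g_i(\mathbf p),$$
where $\mu_0$ is a constant and $\alpha>0$ is small enough for the scale bounds to hold.

On $\Omega=\{\mathbf p\in(0,1)^n:g_i(\mathbf p)\ge0\}$, we have $\Delta\ge\alpha(tg^--(1-t)g^+)>0$. The function $V=\eta F_\eta-\mu_0$ tends to $-\infty$ at the boundary of the cube, so it attains its maximum over $\Omega$. By (11), $V\le0$ where $g_i=0$, and $V\to\mu-\mu_0$ pointwise as $\eta\to0$. For small $\eta$, the maximum is therefore positive and is attained where $g_i>0$. That point is a local maximum of $F_\eta$. ∎

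## C Proof of Regret Upper Bound (Theorem 2)

### C.1 Accuracy of the Estimates

Condition on the past at the start of a batch. The estimates $\hat\mu$ and $\hat{\mathbf C}$ are unbiased. Since $L_{\mathbf q}\le2$,
$$\mathbb E(\hat\mu-\mu(\mathbf q))^2\le2/N,\qquad \mathbb E\|\hat{\mathbf C}-\mathbf C(\mathbf q)\|_F^2\le2n/N .$$
The map $s\mapsto\log(\epsilon^2+s^2)$ is $1/\epsilon$-Lipschitz. By Mirsky's inequality, the ordered singular values of two matrices differ in Euclidean norm by at most the Frobenius distance between the matrices. Hence
$$|\hat\Phi-\Phi|\le\sqrt n\,\|\hat{\mathbf C}-\mathbf C\|_F/\epsilon .\tag{12}$$

One group thus estimates $F_\eta(\mathbf q)$ with mean absolute error at most $5n/(\epsilon\sqrt N)\le h/96$. By Markov's inequality, its error exceeds $h/24$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds $h/24$ with probability at most $e^{-r/8}$. There are at most $3nT$ medians, so all are accurate to $h/24$ with probability at least $1-\delta/2$.

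On this event, every move increases $F_\eta$ by at least $h/12$, and $\eta$ is halved only at stable points.

### C.2 General Regret Bound

Let $\eta_\zeta\triangleq2080\,n^{3/2}\kappa\zeta$, so that $\eta\ge\eta_\zeta$ is equivalent to $\zeta\le\epsilon/(4\sqrt n)$.

**Lemma 4.** *Suppose that (11) holds, that all estimates are accurate to $h/24$, and that for some $\gamma\ge n$ and $Q\ge1$:*

*(a) every stable point satisfies $\Delta\le\gamma\eta$ when $\eta\ge\eta_\zeta$;*

*(b) a batch at $(\mathbf p,\eta)$ has at most $Q/\eta^2$ rounds, each with conditional expected regret at most $2\Delta(\mathbf p)$.*

*Then the conditional expected regrets sum to $O(\gamma\ell\bar\eta T)$, where $\bar\eta=\max\{\sqrt{\gamma\ell Q/(hT)},\ \eta_\zeta\}$.*

*Proof.* Since $\Delta\le2$, we may assume that $\bar\eta\le1$. Let phase $k$ consist of the batches with $\eta=\eta_k\triangleq2^{-k}$. Consider the potential
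$$\mu(\mathbf a^*)/\eta_k-F_{\eta_k}(\mathbf p)=\Delta(\mathbf p)/\eta_k-\Psi_{\eta_k}(\mathbf p),$$
and let $y_k$ be its value at the start of the phase. The potential is at least $\Delta(\mathbf p)/\eta_k\ge0$, and each move lowers it by at least $h/12$. Phase $k$ therefore has at most $1+12y_k/h$ batches, and $\Delta\le\eta_ky_k$ throughout the phase.

By (11), $y_0=O(n\ell)$. Halving $\eta$ lowers $\Psi_\eta$ by at most $2n\log4\le3n$. If phase $k$ ends at $\mathbf p$, then
$$y_{k+1}\le y_k+\Delta(\mathbf p)/\eta_k+3n .\tag{13}$$

Let $K$ be the last index with $\eta_K\ge\bar\eta$, so that $K=O(\ell)$. By (a) and (13), $y_k=O(\gamma\ell)$ for $k\le K$. These phases contribute
$$\sum_{k\le K}O\Big(\frac{\gamma\ell}{h}\cdot\frac{Q}{\eta_k^2}\cdot\gamma\ell\eta_k\Big)=O\Big(\frac{\gamma^2\ell^2Q}{h\bar\eta}\Big)=O(\gamma\ell\bar\eta T).$$

For all $k$, (13) also gives $y_{k+1}\le2y_k+3n$, that is, $\eta_{k+1}y_{k+1}\le\eta_ky_k+3n\eta_{k+1}$. In every phase after $K$, therefore, $\Delta\le\eta_K(y_K+3n)=O(\gamma\ell\bar\eta)$. These phases contain at most $T$ rounds. ∎

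### C.3 Completion of the Proof

Theorem 1(i) gives (a) with $\gamma=5n$. Playing $\mathbf a\sim\mathbf p$ has expected regret $\Delta(\mathbf p)$, so (b) holds with $Q=O(n^6\kappa^2\ell)$. Lemma 4 gives the stated bound for the sum of conditional expected regrets. With probability at least $1-\delta/2$, Azuma's inequality bounds the difference between this sum and $\mathcal R_T$ by $O(\sqrt{T\ell})$.

Updating the $2n+1$ matrices costs $O(n^2d)$ per round. The determinants cost $O(n^3d)$ per group of $N\ge n$ rounds. The total cost is $O(n^2dT)$. ∎

## D Nonparametric Transformations (Theorem 5)

Set $h=1/(16n\Lambda)$. Define $F_\eta$ by (7), now with $\mathbf C(\mathbf p)=\mathbf G_{\mathbf p}\mathbf M_{\mathbf p}\mathrm{diag}(\mathbf c)$. Column $i$ equals $\sqrt{\rho_i}\,\partial_i[f(\mathbf m(\mathbf p))]$ and has norm at most $1/2$, so (11) holds.

We use two perturbation bounds. First, suppose that $\mathbf C$ is replaced by $(\mathbf I+\mathbf E)\mathbf C$ with $\|\mathbf E\|\le1/2$. The new value of $\epsilon^2\mathbf I+\mathbf C^\top\mathbf C$ lies between $(1-\|\mathbf E\|)^2$ and $(1+\|\mathbf E\|)^2$ times the old one. Therefore
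$$F_\eta\text{ changes by at most }8n\|\mathbf E\| .\tag{14}$$
Second, if $\mathbf q$ and $\mathbf p$ differ only in coordinate $j$, then (1)–(3) give
$$\mathbf G_{\mathbf q}=(\mathbf I+\mathbf E)\mathbf G_{\mathbf p},\qquad\|\mathbf E\|\le\Lambda|q_j-p_j|\,|g_j(\mathbf p)| .\tag{15}$$

**Landscape.** Let $\mathbf p$ be stable and $\eta\ge\eta_\zeta$. Let $F^\circ$ be the objective for the fixed linear transformation $\mathbf G_{\mathbf p}$. It agrees with $F_\eta$ at $\mathbf p$. By (14) and (15), it differs from $F_\eta$ by at most $8n\Lambda h\rho_j|g_j|$ at $\mathbf p\pm h\rho_j\mathbf e_j$. Applying Lemma 3 to $F^\circ$ gives
$$\rho_j|\partial_jF^\circ(\mathbf p)|\le\tfrac12+8n\Lambda\rho_jg_j\qquad\text{whenever }g_j\ge\tau .$$
Lemma 2 with $\beta=8n\Lambda$ and $\bar g\le1$ now gives condition (a) of Lemma 4 with $\gamma=13n^2\Lambda$.

**Sampling rule.** Set $t=h/(384n^2\kappa\Lambda)$ and $N=\lceil(960n/(ht\epsilon))^2\rceil$. Each of the $2n+1$ points $\mathbf q$ is evaluated separately, by the median of $r$ groups. In the rest of this appendix, $\rho_i$, $\mathbf C$, $\mathbf D$, and $\mathbf H$ are taken at $\mathbf q$, with the transformation $\mathbf G_{\mathbf q}$.

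A group first applies $\mathbf q$ for $N$ rounds and averages the rewards. Then, for each $i$, it estimates column $i$ by averaging the records from $N$ rounds of the following experiment.

- With probability $\rho_i$, apply $\mathbf q+t(1-q_i)\mathbf e_i$ and record $X/(t\sqrt{\rho_i})$.
- With probability $\rho_i$, apply $\mathbf q-tq_i\mathbf e_i$ and record $-X/(t\sqrt{\rho_i})$.
- Otherwise, apply $\mathbf q$ and record zero.

**Accuracy.** The two perturbed doses are at distance $t$, and $\partial_i\mathbf m$ is constant between them. Integrating along this segment and using (15), the mean record is $(\mathbf I+\mathbf E_i)\mathbf C\mathbf e_i$ with $\|\mathbf E_i\|\le\Lambda t$. Since $\mathbf H\mathbf D=\mathbf I$, the matrix of mean records is $(\mathbf I+\mathbf E)\mathbf C$, where
$$\mathbf E=\sum_i\mathbf E_i\mathbf D\mathbf e_i\mathbf e_i^\top\mathbf H,\qquad\|\mathbf E\|\le n\kappa\Lambda t .$$
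By (14), using this matrix in place of $\mathbf C$ changes the objective by at most $h/48$.

Each record has second moment at most $2/t^2$. By (12), the additional sampling error has mean absolute value at most $5n/(t\epsilon\sqrt N)\le h/192$. A group is thus accurate to $h/24$ with probability at least $3/4$, and the median argument of Appendix C.1 applies.

**Regret.** The function $\Delta$ is non-negative and multi-affine. By (4), $\Delta(\mathbf q)\le(1+h)\Delta(\mathbf p)$. The experiment changes the mean of coordinate $i$ by at most $t\rho_i$, so its expected regret is at most $(1+t)\Delta(\mathbf q)\le2\Delta(\mathbf p)$.

A batch has $(2n+1)(n+1)rN$ rounds, so condition (b) holds with $Q=O(n^{14}\kappa^4\Lambda^6\ell)$. Lemma 4 and Azuma's inequality give the regret bound. The operation count follows as in Appendix C.3. ∎

## E Proofs of Lower Bounds

### E.1 Computational Lower Bound (Theorem 3)

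There is a constant $c_0>0$ such that approximating the maximum cut of a cubic graph within a factor $1-c_0$ is NP-hard [19]. Given a cubic graph $(V,E)$, let $n=|V|+2|E|=4|V|$ and $z=n^{-b}$.

For each vertex $u$, create a root $Z_u=za_u$. For each ordered pair $(u,v)$ of adjacent vertices, create a node
$$Z_{uv}=(1-a_{uv})(Z_u-Z_v).$$
Set $X=Z/3$ and $U=\frac13\sum_{(u,v)}Z_{uv}$. All interventions are hard. Each root has three outgoing weights equal to $1$ and three equal to $-1$. Hence $\|\mathbf M_{\mathbf a}\mathbf e_i\|\le\sqrt7$ and $|\theta^\top\mathbf M_{\mathbf a}\mathbf e_i|\le1$. The rows of $(\mathbf I-\mathbf B_{\mathbf a})\mathbf G^\dagger$ have norm at most $3\sqrt3$, and $z\le1/n$ gives the moment bounds. Assumption 1 therefore holds with $\kappa=6$. Since $g_u=z$ and $g_{uv}=z(a_v-a_u)$, we have $\zeta=z$.

The root coordinates of $\mathbf a$ define a cut. We have $\mu(\mathbf a)\le\frac z3\mathrm{cut}(\mathbf a)$, with equality for the best choice of the remaining coordinates. Therefore
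$$\Delta(\mathbf a)\ge\tfrac z3\big(\mathrm{OPT}-\mathrm{cut}(\mathbf a)\big),\qquad \mathrm{OPT}\ge|E|/2=3n/16 .$$

Choose $T$ polynomial in $n$ such that $n^CT^{-\alpha}\le cnz$. Simulate the algorithm and return the largest cut that it plays. The expected deficit of this cut is at most $6cn\le32c\,\mathrm{OPT}$. For $c=c_0/128$, Markov's inequality shows that it is a $(1-c_0)$-approximation with probability at least $3/4$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### E.2 Statistical Lower Bound (Theorem 4)

We use a combination lock. Let $z=b/(5\sqrt T)\le1/5$. For $\mathbf s\in\{0,1\}^n$, define
$$Z_1=z\,\mathbb 1\{a_1=s_1\},\qquad Z_i=\mathbb 1\{a_i=s_i\}Z_{i-1}\quad(i\ge2),$$
$$X=\frac{\sqrt2}{\kappa}Z+\mathcal N\Big(0,\frac{\mathbf I}{2n}\Big),\qquad U=Z_n+\mathcal N\Big(0,\frac12\Big),$$
with independent Gaussian noises. Assumption 1 holds because $\kappa\ge\sqrt{2n}$. Each $g_i$ has a fixed sign, so $\zeta=0$. Every intervention other than $\mathbf s$ has regret $z$.

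Let $\mathbb P_{\mathbf s}$ be the law of the interaction, and let $\mathbb P_\circ$ be the law when $z$ is replaced by zero. Let $k(\mathbf a,\mathbf s)$ be the length of the common prefix of $\mathbf a$ and $\mathbf s$. One round of $\mathbf a$ contributes
$$z^2\big(2n\,k(\mathbf a,\mathbf s)/\kappa^2+\mathbb 1\{\mathbf a=\mathbf s\}\big)$$
to $D_{\mathrm{KL}}(\mathbb P_\circ\|\mathbb P_{\mathbf s})$. For fixed $\mathbf a$ and uniform $\mathbf s$, the mean of $k(\mathbf a,\mathbf s)$ is at most one. By the chain rule, the divergence averaged over $\mathbf s$ is at most $3Tz^2/b^2=3/25$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Under $\mathbb P_\circ$, the fraction of rounds that play $\mathbf s$ averages $2^{-n}\le1/2$ over $\mathbf s$. Under $\mathbb P_{\mathbf s}$, the corresponding average is therefore at most $3/4$. Some $\mathbf s$ has $\mathbb E[\mathcal R_T]\ge zT/4=b\sqrt T/20$. ∎
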